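# Second Level Model Counting Without Order Constraints: Dichotomies over the Non-Negative Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second level algebraic model counting (2AMC) aggregates over inner variables, applies a transformation function $t$, and aggregates the results over outer variables. Knowledge compilation handles it by constraining the variable order, possibly modulo definability, which can make circuits exponentially larger. We study for which efficiently computable $t$ unconstrained circuits suffice, when both aggregations are weighted sums of non-negative numbers. Under the Exponential Time Hypothesis (ETH), exact evaluation is polynomial on all sd-DNNFs if and only if $t$ is linear, and on all structured sd-DNNFs if and only if $t$ is a polynomial. Approximation reaches much further. We give a fully polynomial randomized approximation scheme on structured sd-DNNFs whenever $t(z)$ is, for $z>0$ and up to constant factors, a non-decreasing doubling function of $|P(z)|$ for a polynomial $P$. For $P(z)=z$ we give one on all sd-DNNFs. Neither scheme needs defined variables or a multiplicative $t$. For semialgebraic $t$ that are continuous on the positive reals, both conditions are necessary unless NP = RP. For non-decreasing $t$ we obtain a further dichotomy under a non-uniform form of ETH.

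## 1 Introduction

Many inference tasks in quantitative logic programming are instances of algebraic model counting (AMC), and become easy once the program has been compiled into an sd-DNNF (Kimmig et al. 2017). Tasks with two nested aggregations do not. Kiesel, Totis and Kimmig (2022) captured such tasks as *second level* AMC (2AMC), in which a transformation function $t$ passes the result of the inner aggregation to the outer one.

The usual remedy is to decide the outer variables first, at a possibly exponential cost in circuit size. Kiesel et al. relaxed this constraint for inner variables that are *defined* by the outer ones, provided that $t$ respects multiplication. Wang et al. (2024) later showed that the syntactic notion of $\mathbf X$-firstness does not guarantee tractability by itself, whereas $\mathbf X$-determinism together with a multiplicative $t$ does. Both approaches restrict the circuit, and Kiesel et al. found few defined variables in many of their benchmarks. This raises the question of *which transformation functions need an order constraint at all*.

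Answers are known for individual functions. Vergari et al. (2021) compute natural powers on structured circuits and prove hardness results for operations such as reciprocals and logarithms. The indicator of $z>0$ gives projected counting. It has a fully polynomial randomized approximation scheme (FPRAS) on structured circuits (Arenas et al. 2021) and on all decomposable circuits (Meel and de Colnet 2026; see also arXiv:2612.23540 and arXiv:2612.46284). Bhattacharyya et al. (2026) give an FPRAS for the total variation distance of weighted tree automata, that is, for the absolute value of a difference.

We classify whole families of functions, in the spirit of the zero-one laws for data streams of Braverman and Ostrovsky (2010). Both semirings are $(\mathbb R_{\ge0},+,\cdot)$ throughout, and $t$ is efficiently computable. Informally, $t$ is *governed* by a polynomial $P$ if $t(z)$ can be much larger than $t(z')$ only when $|P(z)|$ is much larger than $|P(z')|$. The tractable cases are the following.

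| | all sd-DNNFs | structured sd-DNNFs, any vtree |
|---|---|---|
| exact | $t$ is linear | $t$ is a polynomial |
| FPRAS | $t$ is governed by the identity | $t$ is governed by a polynomial |

In detail:

- We give both approximation schemes (Theorems 5 and 7). For CNFs, the structured one runs in time single-exponential in the ordinary, unconstrained treewidth.
- We show that the first row is complete under ETH (Theorem 8). The second row is complete for semialgebraic $t$ that are continuous on $(0,\infty)$, unless NP = RP (Theorem 9).
- We show what definability adds. If the inner variables are defined, every such semialgebraic $t$ has an FPRAS, multiplicative or not (Theorem 6).
- We classify approximability for all non-decreasing $t$, under a non-uniform form of ETH (Theorem 10).

Tasks with an outer maximum or with pairs as inner values are not classified here. Complete proofs are in Appendix A.

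## 2 Preliminaries

We write $int(\mathbf Y)$ for the assignments to variables $\mathbf Y$, $mod(\mathcal T)$ for the models of a theory, and $\mathcal T|_{\mathbf y}$ for conditioning. A variable is *defined* by $\mathbf X$ if models that agree on $\mathbf X$ agree on it. Logarithms written $\log$ have base 2.

An *sd-DNNF* is a circuit with literals at its leaves and binary and-nodes and or-nodes. The children of an and-node have disjoint variables. The children of an or-node have the same variables and no common model. We assume that every variable occurs in the circuit.

A *vtree* is a binary tree whose leaves are the variables. An sd-DNNF is *structured* if it comes with a vtree such that every and-node splits its variables exactly as some vtree node does. A CNF with a tree decomposition of width $k$ can be compiled into a structured sd-DNNF in time $2^{O(k)}$ times a polynomial (Amarilli et al. 2020).

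**Definition 1 (2AMC[$t$]).** Fix $t:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $t(0)=0$. An instance consists of a theory $\mathcal T$, a partition $(\mathbf X_I,\mathbf X_O)$ of its variables, and non-negative rational literal labels $\alpha_I,\alpha_O$, given in binary. Its value is
$$Z=\sum_{\mathbf x\in int(\mathbf X_O)}\alpha(\mathbf x)\,t(f(\mathbf x)),\qquad f(\mathbf x)=\sum_{\mathbf y\in mod(\mathcal T|_{\mathbf x})}\ \prod_{l\in\mathbf y}\alpha_I(l),$$
where $\alpha(\mathbf x)=\prod_{l\in\mathbf x}\alpha_O(l)$, also for partial assignments.

No relation between the circuit and the partition is assumed.

**Example 1 (Running Example).** Let $\mathcal T_{ex}=\{c\to a,\ d\to b\}$. The outer variables $a,b$ have all labels $1/2$, and the inner variables $c,d$ have all labels $1$. The inner values are $4,2,2,1$, and neither inner variable is defined. We get $Z=9/4$ for $t(z)=z$, $Z=7/4$ for $t(z)=\min(z,2)$, and $Z=9/16$ for the normalizing factor $t(z)=1/z$.

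We always assume that $t$ is *efficiently computable*: for rational $z$, the value $t(z)$ can be found up to relative error $2^{-\ell}$ in time polynomial in $\ell$ and the size of $z$. Since $Z$ may be irrational, *exact* evaluation means absolute error $2^{-\ell}$, with $\ell$ given in unary. An FPRAS achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. We ignore the exponentially small error of simulating rational probabilities by fair bits.

ETH states that, for some $\delta>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\delta m})$ (Impagliazzo et al. 2001). By *non-uniform ETH* we mean that, for some $\delta>0$ and all sufficiently large $m$, it needs Boolean circuits of size $2^{\delta m}$.

**Arithmetic form.** Let $\mathcal T$ be an sd-DNNF with $N$ nodes. The *scope* of a node is its set of outer variables. Read or-nodes as sums, and-nodes as products, inner literals as their labels, and outer literals as indicators. An outer literal with label zero is read as zero, which does not change $Z$. Nodes with empty scope are constants, and we absorb them into edge coefficients. Finally, we remove edges with coefficient zero and nodes that are identically zero.

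What remains are leaves, weighted sums and binary products, all with non-empty scope. Each node $v$ computes a function $f_v$, and the root computes $f$.

A *parse tree* at $v$ starts in $v$ and follows one edge of each sum and both edges of each product. It contains each node at most once. A parse tree $\tau$ has an assignment $\mathbf x(\tau)$, read from its leaves, and a coefficient $c(\tau)>0$, the product of its edge coefficients. Thus
$$f_v(\mathbf y)=\sum_{\tau\text{ at }v,\ \mathbf x(\tau)=\mathbf y}c(\tau).$$
The numbers $f_v(\mathbf y)$, $c(\tau)$ and $\alpha(\mathbf y)$ have polynomial bit size. Fix a polynomially bounded integer $B$ such that the non-zero ones lie in $[2^{-B},2^B]$.

## 3 Governed Transformation Functions

We replace the requirement that $t$ respects products by an inequality.

**Definition 2 (Governed Function).** The function $t$ is *governed* by a real polynomial $P$ if there are integers $C,\gamma\ge1$ such that, for all $z,z'>0$ and $\lambda\ge1$,
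$$|P(z)|\le\lambda|P(z')|\quad\Longrightarrow\quad t(z)\le C\lambda^\gamma\,t(z').$$

This holds if $t$ is within constant factors of $\varphi(|P|)$ on $(0,\infty)$, where $\varphi$ is non-decreasing and *doubling*, meaning $\varphi(2u)=O(\varphi(u))$ uniformly in $u$.

For a large class of functions the condition can be checked locally. We call $t$ *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with integer coefficients. This covers everything built from rational constants, arithmetic, roots, minima, maxima and case distinctions. We use the following standard facts (Bochnak et al. 1998).

- Finitely many algebraic points cut $(0,\infty)$ into open intervals on which $t$ is monotone, and either positive or identically zero.
- If $t$ is positive on one side of a point $\theta\ge0$, then $t(z)=\Theta(|z-\theta|^p)$ as $z\to\theta$ on that side, for a rational $p$. The analogous statement holds for $z\to\infty$.

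We call $p$ the *order* on that side, and set $p=\infty$ if $t$ vanishes there. Semialgebraic functions are efficiently computable by root isolation.

**Lemma 3 (Local Criterion).** *Let $t\not\equiv0$ be semialgebraic and continuous on $(0,\infty)$. Then $t$ is governed by some polynomial if and only if*

1. *at every positive zero of $t$, the left and right orders agree, and*
2. *$t(z)=\Theta(z^{p_0})$ for $z\to0$ and $t(z)=\Theta(z^{p_\infty})$ for $z\to\infty$, with $p_0,p_\infty\ge0$.*

*It is governed by the identity if and only if, in addition, it has no positive zero.*

*Proof (Sketch).* Choose $P$ with the same zeros as $t$ and with multiplicities proportional to their orders. See A.1.

**Example 2.** We give each function for $z>0$.

- The functions $1$, $\min(z,2)$, $z/(1+z)$, $\ln(1+z)$ and $z^p$ with $p>0$ are governed by the identity.
- The functions $z|z-1|$ and $\min(z,\sqrt{|z-1|},1)$ are governed by polynomials, but not by the identity.
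- The functions $1/z$ and $\max(z-1,0)$ are governed by no polynomial.

## 4 Approximation on Unconstrained Circuits

### 4.1 Structured Circuits

We propagate short weighted lists along the vtree, as in the domain reduction of Bhattacharyya et al. (2026). To shorten a list we use sensitivity sampling (Langberg and Schulman 2010) with the peeling argument of Varadarajan and Xiao (2012).

A *list* $\mathcal L$ consists of items $a$ with weights $\omega(a)>0$. For a function $h$ on items, put $h(\mathcal L)=\sum_a\omega(a)h(a)$. Fix a family of non-negative functions on items, called *tests*. A sublist $S$ of $A$ *$K$-dominates* $A$ if, for every test $h$ and every $a\in A$, some $a'\in S$ has $h(a)\le Kh(a')$.

**Lemma 4 (Thinning).** *Let $\mathcal L$ have $m$ items whose weights lie in $J$ intervals of the form $[2^i,2^{i+1})$. Suppose that for every non-empty sublist we can efficiently find a non-empty $K$-dominating sublist with at most $D$ items. Then for every $s$ we can efficiently draw a list $\mathcal L'$ of $s$ items from $\mathcal L$, with weights changed by factors in $[1/s,m^2]$, such that every non-negative linear combination $H$ of tests satisfies*
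$$\mathbb E\,H(\mathcal L')=H(\mathcal L),\qquad \operatorname{Var}H(\mathcal L')\le\frac{2KDJ(1+\ln m)}{s}\,H(\mathcal L)^2.$$

*Proof (Sketch).* Remove dominating sublists one after another. An item removed in round $j$ is dominated $j$ times, so it suffices to sample it with probability proportional to $1/j$. See A.2.

**Theorem 5 (FPRAS on Structured sd-DNNFs).** *If $t$ is governed by a polynomial, then 2AMC[$t$] has an FPRAS on structured sd-DNNFs. On a CNF $\mathcal T$ with a tree decomposition of width $k$, the same accuracy is achieved in time $2^{O(k)}\mathrm{poly}(|\mathcal T|,1/\varepsilon)$.*

Here $|\mathcal T|$ includes the labels, and the exponents depend on $t$.

*Proof (Sketch).* The items at a vtree node are vectors of inner values, and the rest of the circuit acts on them linearly. Hence $P$ of the root value is linear in a fixed tensor power of the item. Well-conditioned bases of these tensor powers dominate. See A.2.

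### 4.2 What Definability Adds

Call an instance *unambiguous* if different parse trees at the root have different assignments. This holds for the $\mathbf X_O$-deterministic circuits of Wang et al. (2024). It also holds for every sd-DNNF whose inner variables are all defined by $\mathbf X_O$, because different parse trees extend to different models.

**Theorem 6 (FPRAS under Definability).** *If $t$ is semialgebraic and continuous on $(0,\infty)$, then 2AMC[$t$] has an FPRAS on unambiguous sd-DNNF instances.*

*Proof (Sketch).* An item is now a single number, much as in counting knapsack solutions (Gopalan et al. 2011). Among numbers of similar size, the smallest and the largest dominate. See A.2.

### 4.3 Arbitrary sd-DNNFs

Without a vtree, different parse trees of one assignment may split the variables differently. Moreover, the importance of a partial assignment depends on the factor by which it is later multiplied.

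**Example 3 (cont.).** The theory $\mathcal T_{ex}$ has two independent components. For $t(z)=\min(z,2)$ each has value $3/2$, but together they have value $7/4$.

We therefore sample by a quantity that depends on $t$ only through $\gamma$. The *soft rank* of $z>0$ at a node $v$ is
$$R_v(z)=\sum_{\mathbf y}\alpha(\mathbf y)\min\{1,f_v(\mathbf y)/z\}^{\gamma}.$$
It measures the weight of the assignments that could stand in for one of value $z$. It is itself a 2AMC value of the subcircuit below $v$, so it can be estimated bottom-up.

**Theorem 7 (FPRAS on All sd-DNNFs).** *Fix an integer $\gamma\ge1$. Suppose that we are given an sd-DNNF instance and an integer $C\ge1$ such that all positive values $z,z'$ of $f$ satisfy*
$$t(z)\le C\max\{1,z/z'\}^\gamma\,t(z').\tag{1}$$
*Then $Z$ can be approximated to relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $C$ and $1/\varepsilon$. In particular, if $t$ is governed by the identity, then 2AMC[$t$] has an FPRAS on all sd-DNNFs.*

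*Proof (Sketch).* At each node we keep a random set of parse trees, sampled at a rate inversely proportional to their soft rank. Following Meel and de Colnet (2026), we bound the variance by considering the subtrees that two parse trees share and exchanging them for others. Here the exchange works only at nodes that carry a noticeable share of $f(\mathbf x)$. We show that the parse trees for which this fails have little total weight. See A.3.

## 5 Dichotomies

The lower bounds for structured circuits below also hold for CNFs with a tree decomposition of width $k$, against running time $2^{O(k)}$ times a polynomial.

**Theorem 8 (Exact Evaluation).** *Consider $t$ as a function on $\mathbb Q_{\ge0}$.*

1. *If $t$ is linear, exact evaluation of 2AMC[$t$] on sd-DNNFs takes polynomial time. Otherwise it is #P-hard.*
2. *If $t$ is a polynomial, exact evaluation on structured sd-DNNFs takes polynomial time. Otherwise it has no polynomial-time algorithm, unless ETH fails.*

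*Proof (Sketch).* The upper bounds are known. A non-zero $d$-th finite difference of $t$ turns a sum of $d$ decision diagrams into their conjunction. See A.4.

**Theorem 9 (Approximation, Semialgebraic Functions).** *Let $t$ be semialgebraic and continuous on $(0,\infty)$, and assume NP $\ne$ RP.*

1. *2AMC[$t$] has an FPRAS on structured sd-DNNFs if and only if $t$ is governed by a polynomial.*
2. *2AMC[$t$] has an FPRAS on all sd-DNNFs if and only if $t$ is governed by the identity.*

*Proof (Sketch).* If the conditions of Lemma 3 fail, then $t$ is far larger at the start of some arithmetic progression than on the rest of it. We let the number of violated clauses of a formula select the term. See A.4.

For non-decreasing functions we need neither continuity nor semialgebraicity, and structuredness makes no difference.

**Theorem 10 (Approximation, Monotone Functions).** *Let $t$ be non-decreasing. Suppose that there is a $\gamma$ such that*
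$$t(z)\le(\ell z/z')^\gamma\,t(z')\tag{2}$$
*for all $\ell\ge2$ and all rationals $0<z'\le z$ with numerators and denominators of at most $\ell$ bits. Then 2AMC[$t$] has an FPRAS on all sd-DNNFs. If there is no such $\gamma$, it has no FPRAS even on structured sd-DNNFs, unless non-uniform ETH fails.*

*Proof (Sketch).* The upper bound is Theorem 7. For the lower bound, fingerprinting creates a multiplicative gap in $f$, which a violation of (2) amplifies. See A.4.

## 6 Conclusion

Over the non-negative reals, and under ETH, only polynomial transformations can be evaluated exactly on unconstrained structured circuits in polynomial time. Approximation covers all governed functions. For continuous semialgebraic functions, Lemma 3 tells us what a compiler has to deliver: any sd-DNNF if $t$ is governed by the identity, and a structured one if it is governed by another polynomial. In the remaining cases structuredness is not enough unless NP = RP, while definability of the inner variables is.

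We have not optimized or implemented the schemes. The classification remains open for discontinuous functions that are not monotone, and for vector-valued inner semirings.

## References

Amarilli, A., Capelli, F., Monet, M., and Senellart, P. 2020. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems* 64.

Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. 2021. When is approximate counting for conjunctive queries tractable? *STOC*.

Awerbuch, B. and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *JCSS* 74.

Bhattacharyya, A., Cormode, G., Fu, Y., and Meel, K. S. 2026. Total variation distance estimation through domain reduction. arXiv:2609.18707.

Bochnak, J., Coste, M., and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Braverman, V. and Ostrovsky, R. 2010. Zero-one frequency laws. *STOC*.

Fortune, S., Hopcroft, J., and Schmidt, E. M. 1978. The complexity of equivalence and containment for free single variable program schemes. *ICALP*.

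Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., and Vigoda, E. 2011. An FPTAS for #knapsack and related counting problems. *FOCS*.

Impagliazzo, R., Paturi, R., and Zane, F. 2001. Which problems have strongly exponential complexity? *JCSS* 63.

Kiesel, R., Totis, P., and Kimmig, A. 2022. Efficient knowledge compilation beyond weighted model counting. *TPLP* 22. arXiv:2205.07496.

Kimmig, A., Van den Broeck, G., and De Raedt, L. 2017. Algebraic model counting. *Journal of Applied Logic* 22.

Langberg, M. and Schulman, L. J. 2010. Universal ε-approximators for integrals. *SODA*.

Meel, K. S. and de Colnet, A. 2026. #CFG and #DNNF admit FPRAS. *SODA*. arXiv:2406.18224.

Varadarajan, K. and Xiao, X. 2012. A near-linear algorithm for projective clustering integer points. *SODA*.

Vergari, A., Choi, Y., Liu, A., Teso, S., and Van den Broeck, G. 2021. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*.

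Wang, B., Mauá, D. D., Van den Broeck, G., and Choi, Y. 2024. A compositional atlas for algebraic circuits. *NeurIPS*. arXiv:2412.05481.

*A simple unbiased estimator for #CFG and #DNNF.* arXiv:2612.23540.

*Towards practical FPRAS for #DNNF.* arXiv:2612.46284.

## Appendix A: Full Proofs

### A.1 The Local Criterion

**Proof of Lemma 3.** First note that condition 1 excludes intervals of zeros. Indeed, since $t\not\equiv0$, a maximal such interval has an endpoint in $(0,\infty)$, and exactly one of the two orders there is infinite.

Let $t$ be governed by $P$. For $\theta>0$ and small $\rho>0$, the numbers $|P(\theta-\rho)|$ and $|P(\theta+\rho)|$ are within a factor 2 of each other. So $t(\theta-\rho)$ and $t(\theta+\rho)$ are within a constant factor, which gives condition 1. If $z\le z'$ are both small or both large, then $|P(z)|\le2|P(z')|$, so $t(z)=O(t(z'))$. This gives condition 2. If $P$ is the identity, a positive zero would force $t\equiv0$.

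Conversely, assume both conditions. Then $t$ has finitely many positive zeros $\theta_i$. Their orders $p_i$ are positive by continuity. Let $q$ be a common denominator of $p_0$ and the $p_i$, and put
$$P(z)=(1+z)\,z^{qp_0}\prod_i(z-\theta_i)^{qp_i}.$$
Let $\varphi(u)=u^{1/q}$ for $u\le1$ and $\varphi(u)=u^{p_\infty/\deg P}$ for $u\ge1$. This function is non-decreasing and doubling. The ratio $t/\varphi(|P|)$ is continuous and positive away from the $\theta_i$. It lies between positive constants near each $\theta_i$, near $0$ and near $\infty$. So $t$ is governed by $P$.

If there is no positive zero, the same argument compares $t$ with the function that equals $z^{p_0}$ for $z\le1$ and $z^{p_\infty}$ for $z\ge1$. So $t$ is governed by the identity. ∎

### A.2 The List Algorithms

**Proof of Lemma 4.** Split $\mathcal L$ into its $J$ weight classes. From each class repeatedly remove a $K$-dominating sublist of what remains. Let $j(a)$ be the round in which $a$ is removed. Put
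$$\Gamma=\sum_a\frac1{j(a)}\le DJ(1+\ln m),\qquad q(a)=\frac1{j(a)\Gamma}\in[m^{-2},1].$$

Fix a test $h$ and an item $a$. Each of the first $j(a)$ rounds in the class of $a$ removes an item $a'$ with $\omega(a)h(a)\le2K\omega(a')h(a')$. Therefore
$$\omega(a)h(a)\le\frac{2K}{j(a)}\,h(\mathcal L)=2K\Gamma\,q(a)\,h(\mathcal L).$$
By linearity the same holds for $H$.

Draw $s$ items independently from $q$, and give a drawn item $a$ the weight $\omega(a)/(s\,q(a))$. Then $H(\mathcal L')$ is an average of $s$ independent variables with mean $H(\mathcal L)$ and values in $[0,2K\Gamma H(\mathcal L)]$. Each has variance at most $2K\Gamma H(\mathcal L)^2$. ∎

**Proof of Theorem 5.** Let $t$ be governed by $P$ of degree at most $d$.

*The algorithm.* For a vtree node $u$ and an assignment $\mathbf y$ to its outer variables, let $F_u(\mathbf y)\in\mathbb Q_{\ge0}^N$ collect the inner values of the circuit nodes whose variables are exactly those of $u$, padded with zeros. If $u$ has children $u_1,u_2$, structuredness gives
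$$F_u(\mathbf y_1,\mathbf y_2)=G_u\big(F_{u_1}(\mathbf y_1),F_{u_2}(\mathbf y_2)\big)$$
for a bilinear map $G_u$ with non-negative coefficients.

At a leaf of the vtree, list the at most two vectors $F_u(\mathbf y)$ with weights $\alpha(\mathbf y)$, omitting zero weights. At an internal node, apply $G_u$ to all pairs of items of the children, multiply their weights, and thin the result to $s\ge2$ items. At the root, output the weighted sum of $t$ applied to the coordinate of the circuit's root. The tests are $h_\beta(a)=t(\langle a,\beta\rangle)$ for $\beta\in\mathbb R_{\ge0}^N$.

*Dominating sublists.* Let $\nu(a)=(1,a)^{\otimes d}$, a vector of dimension $D_0=(N+1)^d$. Any finite set of rational vectors contains a basis of its span in which all its members have coefficients in $[-2,2]$. Such a *barycentric spanner* can be found in polynomial time (Awerbuch and Kleinberg 2008): exchanging a basis vector whenever a coefficient exceeds 2 in absolute value doubles the volume.

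Given a sublist $A$, take for each coordinate $i$ a spanner of $\{\nu(a):a\in A,\ a_i>0\}$. Let $S$ consist of the corresponding items and one arbitrary item of $A$. Then $|S|\le D:=ND_0+1$.

Suppose that $h_\beta(a)>0$. Since $t(0)=0$, some $i$ has $a_i\beta_i>0$. All items $a'$ of the $i$-th spanner then have $\langle a',\beta\rangle>0$. As $P(\langle a,\beta\rangle)$ is linear in $\nu(a)$, one of them satisfies
$$|P(\langle a,\beta\rangle)|\le2D_0\,|P(\langle a',\beta\rangle)|.$$
So $S$ $K$-dominates $A$ with $K=C(2D_0)^\gamma$.

*Error.* At any time the maximal processed vtree nodes partition the variables. Choose one item from each of their lists, evaluate the rest of the circuit, apply $t$, and multiply by the chosen weights. Let $V$ be the sum over all choices. Initially $V=Z$, and finally $V$ is the output.

Forming pairs does not change $V$. With the other lists fixed, $V=H(\mathcal L)$ for the list $\mathcal L$ being thinned and a non-negative combination $H$ of tests.

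A list has at most $s^2$ items before thinning. Every weight is some $\alpha(\mathbf y)$ times at most $N$ factors from $[1/s,s^4]$, so $J=O(B+N\log s)$. We can therefore choose a polynomially bounded $s$ for which the variance factor in Lemma 4 is at most $\eta=\varepsilon^2/(16N)$.

Each thinning step preserves $\mathbb EV$ and multiplies $\mathbb EV^2$ by at most $1+\eta$. The output thus has mean $Z$ and variance at most
$$\big((1+\eta)^N-1\big)Z^2\le\varepsilon^2Z^2/8.$$
Chebyshev's inequality gives the required accuracy. All numbers have polynomial bit size, and the error of evaluating $t$ is absorbed by rescaling $\varepsilon$. The statement about CNFs follows by compiling first. ∎

**Proof of Theorem 6.** By unambiguity, $Z=\sum_\tau\alpha(\mathbf x(\tau))\,t(c(\tau))$, summed over the parse trees at the root. We process the arithmetic form bottom-up, with positive numbers as items.

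- A leaf has the single item $1$, weighted by its label.
- A product multiplies the items and the weights of its children in pairs.
- A sum concatenates the lists of its children, after multiplying the items by the edge coefficients.

Every new list is thinned to $s$ items, with tests $h_\beta(z)=t(\beta z)$ for $\beta>0$.

Let $\theta_1,\theta_2,\dots$ be the finitely many points that separate the intervals on which $t$ is monotone. By continuity there is a rational $\rho>1$ with $t\ge t(\theta_i)/2$ on each $[\theta_i/\rho,\rho\theta_i]$. The maximum of $t$ on an interval $[z_1,z_2]$ is attained at an endpoint or at some $\theta_i$. If $0<z_1\le z_2\le\rho z_1$, it is therefore at most $2\max\{t(z_1),t(z_2)\}$. So the smallest and largest items in the intervals $[\rho^j,\rho^{j+1})$ form a 2-dominating sublist of size $O(B)$.

For the error, follow parse trees from the root until they reach processed nodes, and choose an item at each of these nodes. Multiply the edge coefficients and the items, apply $t$, and multiply by the chosen weights. Let $V$ be the sum over all such choices.

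A parse tree contains each node at most once. Hence $V=H(\mathcal L)+V_0$, where $\mathcal L$ is the list being thinned, $H$ is a non-negative combination of tests, and $V_0\ge0$ does not depend on $\mathcal L$. Since $H(\mathcal L)\le V$, the choice of $s$ and the variance calculation from Theorem 5 apply unchanged. ∎

### A.3 Arbitrary Circuits

**Proof of Theorem 7.** We work with the arithmetic form. Put
$$Q=\lceil100N/\varepsilon\rceil,\qquad L=2^{\gamma+1}CQ^\gamma,\qquad M=\lceil300NL/\varepsilon^2\rceil.$$
Assume for now that for every non-root node $v$ and every integer $|j|\le B$ we know a number $\tilde R_{v,j}$ within a factor 2 of $R_v(2^j)$. Step 6 removes this assumption.

*Step 1: the estimator.* For a parse tree $\sigma$ at $v$ with assignment $\mathbf y$, let $\pi(\sigma)=c(\sigma)/f_v(\mathbf y)$. For fixed $v$ and $\mathbf y$, these numbers sum to 1. If $v$ is not the root, put
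$$I(\sigma)=\frac{M\,\alpha(\mathbf y)\,\pi(\sigma)}{\tilde R_{v,\lfloor\log f_v(\mathbf y)\rfloor}}.$$

Define random numbers $Y(\sigma)$ bottom-up. Let $\bar Y(\sigma)$ be the product of $Y$ over the immediate subtrees of $\sigma$, which is 1 at a leaf. Obtain $Y(\sigma)$ by rounding $\bar Y(\sigma)$, without bias, to one of the two neighbouring integer multiples of $1/I(\sigma)$. Every $\sigma$ uses its own independent randomness. At the root we do not round.

Conditioned on all other randomness, a rounded $Y(\sigma)$ has mean $\bar Y(\sigma)$ and second moment at most
$$\bar Y(\sigma)^2+\bar Y(\sigma)/I(\sigma).\tag{3}$$
Trees with disjoint scopes have no common subtree, so their values are independent. By induction, $\mathbb EY(\sigma)=1$.

For a root tree $\tau$ with assignment $\mathbf x$, put $W(\tau)=\alpha(\mathbf x)\pi(\tau)t(f(\mathbf x))$. Then $Z=\sum_\tau W(\tau)$. We output
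$$\hat Z=\sum_\tau Y(\tau)W(\tau).$$
If $Z=0$, this is exact, so assume $Z>0$.

*Step 2: running time.* We store only trees with $Y\ne0$. The candidates at a node come from the stored trees of its children, or from pairs of them.

A non-zero $Y(\sigma)$ is at least $1/I(\sigma)$, so $\Pr[Y(\sigma)\ne0]\le I(\sigma)$. Every $\mathbf y$ with $\lfloor\log f_v(\mathbf y)\rfloor=j$ contributes $\alpha(\mathbf y)$ to $R_v(2^j)$. Hence
$$\sum_{\sigma\text{ at }v}I(\sigma)\le2M(2B+1).$$
We abort if more than $40NM(2B+1)$ non-root trees are stored, which has probability at most $0.05$. All numbers have polynomial bit size, since $Y\le\bar Y+1/I$ and a parse tree has at most $N$ nodes.

*Step 3: second moments.* A *forest* is a set of parse trees with pairwise disjoint scopes. Extend $Y$ and $I$ to forests by taking products. We claim that any two forests satisfy
$$\mathbb E[Y(\Phi)Y(\Phi')]\le\sum_\Psi\frac1{I(\Psi)}.\tag{4}$$
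Here $\Psi$ ranges over all forests, including the empty one, of non-root trees that occur as subtrees in both $\Phi$ and $\Phi'$.

We use induction on the total size. Two empty forests give equality. Otherwise let $\sigma$ be a largest member of $\Phi\cup\Phi'$. No other member depends on the randomness used to round $\sigma$.

If $\sigma$ is a root tree, or belongs to only one of the forests, replace it by its immediate subtrees. This preserves the expectation, and the induction hypothesis applies.

Otherwise apply (3). Its first term replaces $\sigma$ by its immediate subtrees in both forests. By induction, this is bounded by the summands of (4) with $\sigma\notin\Psi$. In the second term, $\bar Y(\sigma)$ has mean 1 and is independent of all remaining factors, whose scopes are disjoint from that of $\sigma$. This term therefore equals
$$\mathbb E\big[Y(\Phi\setminus\{\sigma\})\,Y(\Phi'\setminus\{\sigma\})\big]/I(\sigma).$$
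By induction, it is bounded by the summands with $\sigma\in\Psi$. This proves (4).

*Step 4: bad trees.* Let $A$ be a non-empty set of nodes with pairwise disjoint scopes. Its *share* $s_A(\mathbf x)$ is the sum of $\pi(\tau)$ over the root trees with assignment $\mathbf x$ that contain $A$. Call a root tree $\tau$ *bad* if it contains such a set $A$ with $s_A(\mathbf x(\tau))<Q^{-|A|}$, and *good* otherwise.

For each $\mathbf x$, a union bound shows that the bad trees have total $\pi$-mass at most
$$\sum_{A\ne\emptyset}Q^{-|A|}\le(1+1/Q)^N-1\le2N/Q\le\varepsilon/50.$$
So they contribute at most $\varepsilon Z/50$ to $Z$. By Markov's inequality, their contribution to $\hat Z$ exceeds $\varepsilon Z/3$ with probability at most $0.06$.

*Step 5: good trees.* For a non-empty forest $\Psi$ of non-root trees, let $W_g(\Psi)$ be the sum of $W(\tau)$ over the good root trees that contain $\Psi$. We claim that
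$$W_g(\Psi)\le(L/M)^{|\Psi|}\,I(\Psi)\,Z.\tag{5}$$

Write $\Psi=\{\sigma_u:u\in A\}$, where $\sigma_u$ is a tree at $u$ with assignment $\mathbf y_u$. Let $\mathbf r$ range over the assignments to the remaining outer variables.

A root tree containing $A$ consists of an upper part, which stops at the nodes of $A$, and an arbitrary parse tree at each $u\in A$. Let $g(\mathbf r)$ be the total coefficient of the upper parts with assignment $\mathbf r$. Then, for every $\mathbf y'=(\mathbf y'_u)_{u\in A}$,
$$f(\mathbf y',\mathbf r)\ge g(\mathbf r)\prod_uf_u(\mathbf y'_u),\qquad s_A(\mathbf y,\mathbf r)\,f(\mathbf y,\mathbf r)=g(\mathbf r)\prod_uf_u(\mathbf y_u).\tag{6}$$

Let $\mathcal G$ be the set of $\mathbf r$ with $s_A(\mathbf y,\mathbf r)\ge Q^{-|A|}$, and put
$$S=\sum_{\mathbf r\in\mathcal G}\alpha(\mathbf r)\,t(f(\mathbf y,\mathbf r)).$$
The root trees with assignment $(\mathbf y,\mathbf r)$ that contain $\Psi$ have $\pi$-mass $s_A(\mathbf y,\mathbf r)\prod_u\pi(\sigma_u)\le\prod_u\pi(\sigma_u)$. They can be good only if $\mathbf r\in\mathcal G$. Thus
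$$W_g(\Psi)\le S\prod_u\alpha(\mathbf y_u)\pi(\sigma_u).\tag{7}$$

Let $\mathbf r\in\mathcal G$, and suppose that all $f_u(\mathbf y'_u)$ are positive. By (6),
$$f(\mathbf y,\mathbf r)\le Q^{|A|}\,f(\mathbf y',\mathbf r)\prod_u\frac{f_u(\mathbf y_u)}{f_u(\mathbf y'_u)}.$$
Assumption (1) now gives
$$t(f(\mathbf y,\mathbf r))\prod_u\min\Big\{1,\frac{f_u(\mathbf y'_u)}{f_u(\mathbf y_u)}\Big\}^\gamma\le CQ^{\gamma|A|}\,t(f(\mathbf y',\mathbf r)).$$
This inequality is trivial if some $f_u(\mathbf y'_u)$ is zero. Multiply it by $\alpha(\mathbf y')\alpha(\mathbf r)$, and sum over all $\mathbf y'$ and all $\mathbf r\in\mathcal G$:
$$S\prod_uR_u(f_u(\mathbf y_u))\le CQ^{\gamma|A|}Z.\tag{8}$$
For $j=\lfloor\log f_u(\mathbf y_u)\rfloor$ we have $R_u(f_u(\mathbf y_u))\ge2^{-\gamma}R_u(2^j)\ge2^{-\gamma-1}\tilde R_{u,j}$. Together with (7), (8) and the definition of $I$, this proves (5).

By (4) and (5), the contribution of the good trees to $\hat Z$ has variance at most
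$$\sum_{\Psi\ne\emptyset}\frac{W_g(\Psi)^2}{I(\Psi)}\le Z\sum_{\Psi\ne\emptyset}W_g(\Psi)\Big(\frac LM\Big)^{|\Psi|}\le Z^2\Big(\big(1+\tfrac LM\big)^N-1\Big)\le\frac{2NL}{M}Z^2.$$
The second inequality holds because a root tree contains at most $\binom Ni$ forests with $i$ members. By Chebyshev's inequality, this contribution deviates from its mean by more than $\varepsilon Z/3$ with probability at most $0.06$.

Combining Steps 2, 4 and 5, we obtain $|\hat Z-Z|\le\varepsilon Z$ with probability at least $0.83$.

*Step 6: the soft ranks.* The function $z\mapsto\min\{1,z/2^j\}^\gamma$ satisfies (1) with $C=1$. We can thus estimate $R_v(2^j)$ by running Steps 1–5 with $v$ as the root and $\varepsilon=1/4$. This needs estimates only at proper descendants of $v$.

Process the nodes bottom-up, with fresh randomness in every run. For each pair $(v,j)$, take the median of $O(\log(NB))$ runs and round it to four significant bits. With probability at least $0.99$, all estimates are within a factor 2. The final run then succeeds as above. A polynomial time limit covers the case that some estimate is wrong. ∎

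### A.4 The Dichotomies

We identify an OBDD with its 0/1-valued function. We assume that every path tests every variable, which costs a polynomial factor.

**Lemma 11 (Sums of OBDDs).** *Given OBDDs $A_1,\dots,A_r$ over $\mathbf X_O$ and rationals $h_i\ge0$, we can build in polynomial time an sd-DNNF instance with outer labels 1 and $f=\sum_ih_iA_i$. If the OBDDs share their variable order, the circuit is structured. In that case there is also a CNF instance with the same $f$ and a tree decomposition of logarithmic width.*

*Proof.* Take inner variables $e_1,\dots,e_r$ with labels $\alpha_I(e_i)=h_i$ and $\alpha_I(\neg e_i)=1$. Let $E_i$ state that exactly $e_i$ is true, and use the circuit $\bigvee_i(E_i\wedge A_i)$. With a common order, it is structured by the vtree that joins two linear vtrees.

For the CNF, add for each OBDD level a block of inner variables with labels 1, holding the binary code of a node. Clauses require that the first block holds one of the roots, that each further block holds the correct successor, and that the last block is accepting. Define $e_i$ to be true exactly when the first block holds the $i$-th root. The models correspond to the pairs $(i,\mathbf x)$ with $A_i(\mathbf x)=1$. Each bag needs at most two consecutive blocks and one more variable. ∎

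Below, $\psi$ is a 3-CNF with $m$ clauses, $m$ is large, and there are at most $3m$ outer variables.

We also use the *occurrence encoding*, which goes back to Fortune et al. (1978). It has a separate copy of a variable for each of its occurrences in $\psi$. An OBDD $A$ of constant width checks the clauses, reading the copies clause by clause. An OBDD $A'$ of constant width checks that copies agree, reading them variable by variable. The models of $A\wedge A'$ correspond bijectively to those of $\psi$.

Write $Z[f]$ for the value of the instance from Lemma 11 with inner function $f$.

**Proof of Theorem 8.** For linear $t$, the value $Z$ is a multiple of an AMC value. For polynomial $t$, it suffices to compute $\sum_{\mathbf x}\alpha(\mathbf x)f(\mathbf x)^j$ for bounded $j$ (Vergari et al. 2021). In the notation of A.2, the tensor $\sum_{\mathbf y}\alpha(\mathbf y)F_u(\mathbf y)^{\otimes j}$ is obtained from those of the children by applying $G_u^{\otimes j}$.

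If $t$ is not linear on $\mathbb Q_{\ge0}$, it is not additive. So there are $h,h'\in\mathbb Q_{\ge0}$ with $\Delta=t(h+h')-t(h)-t(h')\ne0$. Then
$$Z[hA+h'A']-Z[hA]-Z[h'A']=\Delta\cdot|mod(\psi)|,$$
which proves #P-hardness.

Now let $t$ be no polynomial, and fix $d$. There are $z_0,h\in\mathbb Q_{\ge0}$ with
$$\Delta=\sum_{i=0}^d(-1)^{d-i}\binom di\,t(z_0+ih)\ne0.$$
Otherwise $t$ would agree with a polynomial on each progression $h\mathbb N$ with $h>0$. Any two such progressions share infinitely many points, so all these polynomials would coincide.

Split the clauses of $\psi$ into $d$ groups of at most $\lceil m/d\rceil$ clauses. In one common order of the original variables, the $i$-th group has an OBDD $A_i$ of width at most $2^{3\lceil m/d\rceil}$. We have
$$\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,Z\Big[z_0+h\sum_{i\in S}A_i\Big]=\Delta\cdot|mod(\psi)|.$$
Indeed, a model of $\psi$ contributes $\Delta$. If $A_i(\mathbf x)=0$, the contributions of $\mathbf x$ cancel in pairs by adding or removing $i$.

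A polynomial-time algorithm would thus decide $\psi$ in time $2^{O(m/d)}\mathrm{poly}(m)$, where the constant in the exponent does not depend on $d$. For large $d$ this contradicts ETH. ∎

**Proof of Theorem 9.** The algorithms are Theorems 5 and 7. For the lower bounds, let $\rho=2^{-m^2}$.

Suppose that no polynomial governs $t$. We find rationals $z_0,h$ of polynomial size, with $z_0,\dots,z_0+mh$ all positive, such that
$$t(z_0)>4\cdot2^{3m}\max_{1\le j\le m}t(z_0+jh).\tag{9}$$
By Lemma 3, one of three cases applies.

- *A positive zero $\theta$ has orders $p<p'\le\infty$.* Choose $z_0$ on the side of order $p$, at distance between $\rho$ and $2\rho$ from the algebraic number $\theta$. Let $h=\pm3\rho$ point towards $\theta$. Then $t(z_0)=\Omega(\rho^p)$. The other points lie on the other side, within distance $3m\rho$, where $t$ is $O((m\rho)^{p'})$ or zero.
- *We have $p_0<0$.* Take $z_0=\rho^2$ and $h=\rho$. Then $t(z_0)=\Omega(\rho^{2p_0})$, and the other values are $O(\rho^{p_0})$.
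- *We have $p_\infty<0$.* Take $z_0=\rho^{-1}$ and $h=\rho^{-2}$. Then $t(z_0)=\Omega(\rho^{-p_\infty})$, and the other values are $O(\rho^{-2p_\infty})$.

In each case (9) holds for large $m$.

Let $C_1,\dots,C_m$ be the clauses of $\psi$. They and their negations have small OBDDs in any order. Apply Lemma 11 to
$$f=\sum_{i=1}^m\Big(\frac{z_0}m\,C_i+\frac{z_0+mh}m\,\neg C_i\Big).$$
An assignment that violates $j$ clauses has inner value $z_0+jh$. So $Z\ge t(z_0)$ if $\psi$ is satisfiable, and $Z<t(z_0)/4$ otherwise. An FPRAS on structured sd-DNNFs would give NP $\subseteq$ BPP, and hence NP = RP.

It remains to treat arbitrary sd-DNNFs when $t$ is governed by a polynomial but not by the identity. By Lemma 3 and its proof, $t$ then has a largest positive zero $\theta$, of some order $p>0$. Choose a rational $h$ within $\rho$ of $\theta$, and take $f=hA+hA'$ in the occurrence encoding.

If $\psi$ is unsatisfiable, all inner values are $0$ or $h$, so $Z=O(2^{3m}\rho^p)=o(1)$. If $\psi$ is satisfiable, then $Z\ge t(2h)\ge t(2\theta)/2>0$. Again an FPRAS would give NP = RP. ∎

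**Proof of Theorem 10.** Suppose that (2) holds, without loss of generality for an integer $\gamma\ge1$. The values of $f$ have at most $\ell$ bits for a polynomially bounded $\ell$. By (2) and monotonicity, they satisfy (1) with $C=\ell^\gamma$. So Theorem 7 applies.

Now suppose that (2) fails for every exponent, and fix $\gamma$. There are violations $t(z)>\Lambda^\gamma t(z')$ with $\Lambda=\ell z/z'$ arbitrarily large. To see this, consider violations for larger and larger exponents. If $\Lambda$ stays bounded, then so does $\ell$, and a single pair $z,z'$ occurs infinitely often. Then $t(z')=0<t(z)$, and we may increase $\ell$ at will.

For such a violation put $m=\lfloor(\gamma/4)\log\Lambda\rfloor$, and choose a prime $q$ between $3m\Lambda$ and $6m\Lambda$. Let $x_1,\dots,x_n$, with $n\le3m$, be the variables of the occurrence encoding of $\psi$. Let $i\mapsto i^+$ cyclically permute the copies of each variable of $\psi$. For $r\in\mathbb F_q$, let $A_r$ be the conjunction of $A$ with the equation
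$$\sum_{i=1}^n(x_i-x_{i^+})\,r^i=0\quad\text{in }\mathbb F_q.$$
The equation is linear in $\mathbf x$, so $A_r$ has an OBDD of width $O(q)$ in the order of $A$. Apply Lemma 11 to $f=(z/q)\sum_rA_r$.

If $\mathbf x$ encodes a model of $\psi$, then $f(\mathbf x)=z$. Otherwise either $A$ rejects $\mathbf x$, or the left-hand side of the equation is a non-zero polynomial in $r$ with at most $3m$ roots. In both cases
$$f(\mathbf x)\le3mz/q\le z/\Lambda\le z'.$$
Hence $Z\ge t(z)$ if $\psi$ is satisfiable. If it is not, monotonicity gives $Z\le2^{3m}t(z')<\Lambda^{-\gamma/4}t(z)$.

Since $\ell\le\Lambda$, the instance has size polynomial in $m$ and $\Lambda$. Suppose that an FPRAS exists. Amplify its success probability, and hard-wire $z$, $q$, an approximation of $t(z)$, and random bits that work for all formulas with $m$ clauses. For infinitely many $m$, this gives Boolean circuits for 3-SAT of size $2^{O(m/\gamma)}$, where the constant does not depend on $\gamma$. For large $\gamma$ this contradicts non-uniform ETH. ∎

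All lower bounds for structured circuits use Lemma 11 with a common variable order. Its CNF version has logarithmic width, which gives the treewidth statements at the start of Section 5.
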